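\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Rey}{\mathit{Re}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\Rea}{\operatorname{Re}}
\newcommand{\Ima}{\operatorname{Im}}
\allowdisplaybreaks

\title{Hidden Interfacial Waves: A Limit to One-Wall Stabilization\\ of Linearized Multilayer Channel Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Krstic recently stabilized the linearized pressure-driven flow of two immiscible fluids from one wall of a channel, assuming positive surface tension and an interface no higher than the velocity maximum. We show that this theorem does not extend to an arbitrary number of fluids. We construct layered flows, at specially tuned parameter values, whose linearization has a conserved quantity that no action at the upper wall or in the fluid next to it can change. One example has three layers, with gravity directed toward the actuated wall. A second has four layers of equal density and no gravity. A third has six layers, with density increasing upward, and satisfies both of Krstic's assumptions at every interface. The last two exist at every sufficiently small Reynolds number. We also delimit the obstruction at nonzero wavenumbers. A mode hidden from one wall is always neutral. Four layers are the fewest that hide a mode as the Reynolds number tends to zero with the other parameters in a compact set. No mode is hidden from both walls, whatever the number of layers and their properties.
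\end{abstract}

\section{Introduction}

\subsection{Problem}

A jump in viscosity can make a channel flow unstable at any Reynolds number \cite{Yih67}. Krstic \cite{Kr26b} suppresses this instability, for two fluids, by feedback through the two velocity components of the upper wall. The flows that motivate the problem often have more layers: a lubricated core has two interfaces, and a coextruded sheet may have many. We ask whether one wall still suffices.

A reason for doubt appears in \cite[Theorem 2]{Kr26b}. At nonzero wavenumber, that theorem makes every eigenvalue controllable except possibly one, a wave that travels at exactly the speed of the interface. The exception is ruled out when the interface is no higher than the velocity maximum. Elsewhere it was sought and not found \cite[Remark 3]{Kr26b}. It could therefore be an artifact of the proof. We show that with additional layers it occurs.

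\subsection{Literature}

Actuation at one wall controls every mode of linearized Poiseuille flow \cite{Kr26a}. With further inputs at the same wall, it also suffices for the Rayleigh--B\'enard layer \cite{KL26} and for a diffuse-interface channel with matched viscosities and any stratified equilibrium \cite{KM26}. Results of this kind rest on the Fattorini--Hautus test \cite{BT14}: an adjoint eigenfunction with vanishing Cauchy data at the wall must vanish everywhere. Within one fluid this is unique continuation, known for Stokes systems from Fabre and Lebeau \cite{FL96}.

The test can fail in fluid problems where only part of the Cauchy data is observed, as in the ball of Lions and Zuazua \cite{LZ96}. Court's controllability theorem for a circular interface likewise excludes radii tied to Bessel zeros \cite{Co23}. In both the fluid is at rest. In our examples the Cauchy data are complete, and the failure is produced by the base flow. We know of no earlier example of this type.

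The stability of uncontrolled three-layer flow has been studied since Li \cite{Li69}. We borrow two ideas from the stability literature: the Airy-function treatment of a sheared interface by Hooper and Boyd \cite{HB83,HB87}, and the destabilizing effect of a thin viscous layer \cite{Ho85}. The multiplier in Lemma \ref{lem:speed} is the one used for a single layer in \cite[Proposition 1]{Kr26b}. Related one-fluid statements are the wave-speed bounds of \cite{Jo68} and the invertibility theorem for flows without reversal in \cite{GGKRS26}.

\subsection{This Paper}

An adjoint mode that vanishes above an interface has zero velocity and zero shear stress just below it. Its normal stress must vanish too, unless the mode moves with that interface. To hide a mode, the layers underneath must therefore carry a neutral adjoint wave that has the speed of the uppermost interface and exerts no shear on it. These are four real conditions. We solve them in three limiting regimes and return to actual channel flows by degree arguments. No step relies on numerical computation.

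\subsection{Contributions}

\begin{itemize}
\item \emph{Linearized flows that one wall cannot stabilize.} Theorem \ref{thm:main} gives three examples. The first shows that one added interface is enough, if gravity points toward the actuated wall. The second shows that neither buoyancy nor a large Reynolds number is needed. In these two the uppermost interface is above the velocity maximum. The third shows that the position assumption of \cite{Kr26b}, imposed on every interface, does not remove the obstruction. The examples occur at tuned parameter values, and near them the overshoot of every controller is large (Corollary \ref{cor:near}).
\item \emph{The extent of the obstruction.} By Theorem \ref{thm:two}, a hidden mode cannot grow, and three layers hide nothing at small Reynolds number. With both walls actuated, the Fattorini--Hautus test holds at every nonzero wavenumber for any number of layers.
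\end{itemize}

Section \ref{sec:main} states the results, and Sections \ref{sec:three}--\ref{sec:six} contain the constructions.

\section{Multilayer Channel and Its Linearization}

We use the model and units of \cite{Kr26b}, with $N$ fluids. The channel is $L$-periodic in $x$. At equilibrium fluid $j$ fills $d_{j-1}<y<d_j$, where $0=d_0<\dots<d_N=1$. The density $\rho$ and viscosity $\mu$ are positive step functions with $\rho_1=\mu_1=1$, and $m=\mu/\Rey$, where $\Rey$ is the Reynolds number. The interface at $d_j$ has surface tension $\Sigma_j>0$. The actuated wall is $y=1$, and we call it the top. Gravity $G$ points away from it when $G>0$ and toward it when $G<0$.

The base velocity $U$ is continuous and satisfies
\begin{equation}\label{eq:base}
mU'=P(y_*-y),\qquad U(0)=U(1)=0,\qquad P=8/\Rey .
\end{equation}
It increases strictly below $y_*$ and decreases strictly above. For $N=2$, the two assumptions of \cite[Theorem 1]{Kr26b} are $\Sigma_1>0$ and $d_1\le y_*$.

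Fix a wavenumber $\alpha>0$ in $(2\pi/L)\mathbb Z$. Write the velocity perturbation as $(\psi',-i\alpha\psi)e^{i\alpha x}$ and the interface displacements as $\eta_je^{i\alpha x}$. Let $\E=\partial_y^2-\alpha^2$, and let $[f]$ be the value of $f$ above an interface minus its value below. The linearized equations are
\begin{subequations}\label{eq:plant}
\begin{gather}
\rho(\partial_t+i\alpha U)\E\psi-i\alpha\rho U''\psi=m\E^2\psi\quad\text{in each layer},\label{eq:os}\\
[m(\psi''+\alpha^2\psi)]=0,\qquad
\big[\rho(\partial_t+i\alpha U)\psi'-i\alpha\rho U'\psi-m(\psi'''-3\alpha^2\psi')\big]=i\alpha s_j\eta_j,\label{eq:stress}\\
[\psi]=0,\qquad[\psi']=-[U']\eta_j,\qquad\dot\eta_j=-i\alpha(U\eta_j+\psi),\label{eq:kin}
\end{gather}
\end{subequations}
the last two lines holding at $y=d_j$, $1\le j<N$, with
\begin{equation}\label{eq:s}
s_j=\alpha^2\Sigma_j-[\rho]\,G .
\end{equation}
At the lower wall $\psi=\psi'=0$. The inputs are $\psi(1)$ and $\psi'(1)$.

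For a constant $c$ put $W=U-c$. Define the bilinear forms
\begin{align*}
\fa(\psi,\varphi)&=\int m\big(4\alpha^2\psi'\varphi'+(\psi''+\alpha^2\psi)(\varphi''+\alpha^2\varphi)\big),\qquad
\fb(\psi,\varphi)=\int\rho(\psi'\varphi'+\alpha^2\psi\varphi),\\
\fg(\psi,\varphi)&=\int\rho\big(W\psi'\varphi'+\alpha^2W\psi\varphi-W'\psi\varphi'\big),
\end{align*}
where integrals are taken layer by layer. Multiplying \eqref{eq:os} by $\varphi\in H_0^2(0,1)$ and using \eqref{eq:stress} gives
\begin{equation}\label{eq:weak}
\Big(\frac{d}{dt}+i\alpha c\Big)\fb(\psi,\varphi)+\fa(\psi,\varphi)+i\alpha\fg(\psi,\varphi)+i\alpha\sum_js_j\eta_j\varphi(d_j)=0 .
\end{equation}

\begin{definition}[Controlled solutions]\label{def:sol}
A controlled solution is a continuous curve $X=(\psi,\eta)$, $t\ge0$, in $H^1(0,1)\times\mathbb C^{N-1}$, with $\psi\in L^2_{\rm loc}((0,\infty);H^2)$ on each layer, that satisfies \eqref{eq:kin}, the conditions at the lower wall, and \eqref{eq:weak} for all $\varphi\in H^2_0(0,1)$ vanishing in the top layer.
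\end{definition}

No equation of motion is imposed in the top layer. The definition thus covers all wall inputs, in open or closed loop, and all forces in the top fluid or on the uppermost interface. The norm $\|X\|=\|\psi\|_{H^1}+|\eta|$ is at most a constant times the energy norm of the whole perturbation.

\section{Hidden Modes and Main Result}\label{sec:main}

\subsection{Nonstabilizability theorem}

\begin{theorem}[One wall does not stabilize every multilayer channel]\label{thm:main}
There is $\Rey_0>0$ such that each of the following classes contains a flow, with all $\Sigma_j>0$, that has the property stated below.
\begin{enumerate}
\item[(i)] $N=3$, $\rho_1>\rho_2$ and $G<0$.
\item[(ii)] $N=4$, equal densities, $G=0$, and any prescribed $\Rey\in(0,\Rey_0)$.
\item[(iii)] $N=6$, every interface strictly below $y_*$, densities increasing upward, $G>0$, and any prescribed $\Rey\in(0,\Rey_0)$.
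\end{enumerate}
For some period $L$, with $\alpha=2\pi/L$ and $c=U(d_{N-1})$, there is a bounded linear functional $I$ such that every controlled solution satisfies
\begin{equation}\label{eq:inv}
I(X(t))=e^{-i\alpha ct}I(X(0)),\qquad t\ge0 .
\end{equation}
The functional does not involve the velocity in the top layer, and its coefficient of $\eta_{N-1}$ is one. In (ii), the thicknesses, viscosities, surface tensions and period stay in a compact subset of $(0,\infty)$ as $\Rey\to0$.
\end{theorem}

In particular $\|X(t)\|\ge|I(X(0))|/\|I\|$ for all time. A perturbation that starts as a sinusoidal displacement of the uppermost interface, at wavenumber $\alpha$, cannot be made to decay.

\begin{corollary}[Overshoot is large near the examples]\label{cor:near}
Fix a flow of Theorem \ref{thm:main}. There is $C_0$ such that, if $\Rey$, $G$, the $\rho_j$ and the $\Sigma_j$ are changed by at most a small $\theta>0$, every controlled solution starting from $\psi=0$, $\eta=(0,\dots,0,1)$ has $\int_0^\infty\|X\|\,dt\ge1/(C_0\theta)$. A bound $\|X(t)\|\le Ce^{-qt}\|X(0)\|$ with $q>0$ therefore requires $C\ge q/(C_0\theta)$.
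\end{corollary}

\subsection{Why a mode can hide from one wall but not from two}

For a function $\varphi$ that is smooth on each closed layer, set
\begin{gather*}
\cL\varphi=m\E^2\varphi-i\alpha\rho(W\E\varphi+2W'\varphi'),\\
T=m(\varphi''+\alpha^2\varphi),\qquad S=m(\varphi'''-3\alpha^2\varphi')-i\alpha\rho W\varphi' .
\end{gather*}
Suppose $[T]=0$, and let $\psi$ be continuous and piecewise $H^2$. Integration by parts gives
\begin{equation}\label{eq:green}
\fa(\psi,\varphi)+i\alpha\fg(\psi,\varphi)=\int\psi\cL\varphi+\sum_j\big([S]\psi-T[\psi']\big)(d_j)+(T\psi'-S\psi)\Big|_0^1 .
\end{equation}

\begin{definition}[Adjoint and hidden modes]
An adjoint mode of speed $c\in\mathbb C$ is a nonzero solution of $\cL\varphi=0$ in the layers, with $\varphi=\varphi'=0$ at both walls and, at each interface,
\begin{subequations}\label{eq:adj}
\begin{gather}
[\varphi]=[\varphi']=[T]=0,\label{eq:match}\\
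R:=W[S]-T[W']=i\alpha s_j\varphi .\label{eq:disp}
\end{gather}
\end{subequations}
It is hidden from a wall if $T=S=0$ there.
\end{definition}

For $N=2$ this is the complex conjugate of the adjoint problem in \cite[Lemma 1]{Kr26b}, at the eigenvalue $-i\alpha c$, with the interface variable eliminated. The Fattorini--Hautus test asks that no adjoint mode be hidden from all the actuated walls.

\begin{lemma}[A hidden mode gives a conserved quantity]\label{lem:inv}
If $\varphi$ is hidden from the top wall, then \eqref{eq:inv} holds for all controlled solutions, with
\begin{equation}\label{eq:I}
I(X)=\fb(\psi,\varphi)+\frac i\alpha\sum_j[S](d_j)\,\eta_j .
\end{equation}
\end{lemma}

\begin{proof}
All four Cauchy data of $\varphi$ vanish at $y=1$. So $\varphi=0$ in the top layer, and \eqref{eq:weak} applies. By \eqref{eq:green} and \eqref{eq:kin},
\[
\Big(\frac d{dt}+i\alpha c\Big)I=\sum_j\Big(-[S]\psi-T[W']\eta_j-i\alpha s_j\varphi\eta_j+[S](W\eta_j+\psi)\Big)(d_j),
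\]
which is zero by \eqref{eq:disp}.
\end{proof}

\begin{lemma}[A neutral mode outruns part of the fluid it occupies]\label{lem:speed}
Every adjoint mode with real $c$ satisfies
\begin{equation}\label{eq:speed}
\int mW\big(4\alpha^2|\varphi'|^2+|\varphi''+\alpha^2\varphi|^2\big)+2P\int\big(|\varphi'|^2+\alpha^2|\varphi|^2\big)=0 .
\end{equation}
\end{lemma}

\begin{proof}
Take $\psi=W\bar\varphi$ in \eqref{eq:green}. Since $[\psi']=[W']\bar\varphi$, the right side is $i\alpha\sum s_j|\varphi(d_j)|^2$. Also $\fg(W\bar\varphi,\varphi)=\int\rho W^2(|\varphi'|^2+\alpha^2|\varphi|^2)$ is real. Hence $\Rea\fa(W\bar\varphi,\varphi)=0$. With $\tau=mW'$, this real part is the first integral in \eqref{eq:speed} plus
\[
\int\tau\big(|\varphi'|^2+3\alpha^2|\varphi|^2\big)'-P\,\Rea\int\bar\varphi(\varphi''+\alpha^2\varphi).
\]
The functions $\tau,\varphi,\varphi'$ are continuous and $\tau'=-P$. Integrating both terms by parts gives the second term of \eqref{eq:speed}.
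\end{proof}

\begin{theorem}[Hidden modes are neutral and are visible from the other wall]\label{thm:two}
Let $\alpha>0$.
\begin{enumerate}
\item[(i)] A mode hidden from the top wall has $c=U(d_j)$ for some interface $d_j$.
\item[(ii)] For every $N$ and all parameter values, no mode is hidden from both walls.
\item[(iii)] Let $N\le3$, and let the thicknesses, viscosities, densities and $\alpha$ range over a compact subset of $(0,\infty)$. There is $\Rey_1>0$ such that no mode is hidden from the top wall when $\Rey<\Rey_1$, whatever $G$ and the $\Sigma_j$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The mode vanishes in the top layer and is analytic in each layer, so the highest point of its support is an interface $d_j$. By \eqref{eq:match}, $\varphi=\varphi'=T=0$ just below $d_j$. Hence $[S]\ne0$ there, and \eqref{eq:disp} gives $W(d_j)=0$.

(ii) By the same argument the lowest point of the support is an interface $d_i<d_j$ with $W(d_i)=0$. Since $U$ rises and then falls, $W>0$ on $(d_i,d_j)$. The left side of \eqref{eq:speed} is then positive, a contradiction.

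Part (iii) is proved in Appendix \ref{app:stokes}.
\end{proof}

\subsection{Reduction to the layers below the top fluid}

The constructions are simpler without the normalization of units. A \emph{stack} consists of layers filling an interval $(y_0,y_1)$, positive step functions $m,\rho$, a number $\alpha>0$, and a continuous $W$ with
\[
mW'=P(y_*-y),\qquad P>0,\qquad W(y_0)<0=W(y_1).
\]
We call the stack \emph{tuned} if $\cL\varphi=0$ has a solution that satisfies \eqref{eq:adj} at the inner interfaces, for some real numbers $s_j$, and
\begin{equation}\label{eq:ends}
\varphi(y_0)=\varphi'(y_0)=0,\qquad\varphi(y_1)=\varphi'(y_1)=\varphi''(y_1)=0\ne\varphi'''(y_1).
\end{equation}

\begin{lemma}[A tuned stack hides a mode under any top fluid]\label{lem:stack}
Let a tuned stack be given, and let $G$ satisfy $s_j+[\rho]G>0$ at each inner interface. Cover the stack by a fluid of any viscosity and density, with any surface tension at $y_1$. For a suitable thickness of that fluid, and after a change of units, the result is a flow \eqref{eq:base} with a mode hidden from the top wall. If $H$ is the total height, then
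\begin{equation}\label{eq:units}
\Rey=\rho_1U^eH/m_1,\qquad U^e=PH^2/(8m_1).
\end{equation}
\end{lemma}

\begin{proof}
Put $c=-W(y_0)>0$ and $U=W+c$. Continue $U$ above $y_1$ by $mU'=P(y_*-y)$, and place the wall at its zero. Define the inner $\Sigma_j>0$ by \eqref{eq:s}. Extend $\varphi$ by zero. At $y_1$, \eqref{eq:match} holds by \eqref{eq:ends}, and \eqref{eq:disp} holds because $W=T=\varphi=0$. The equations are dimensionally homogeneous, with $m$ as the dynamic viscosity. Taking $H$, $U^e$ and $\rho_1$ as units gives \eqref{eq:base} and \eqref{eq:units}, and divides the surface tensions by $\rho_1(U^e)^2H$.
\end{proof}

We use two standard consequences of the Brouwer degree. First, if a $C^1$ map $\mathbb R^n\to\mathbb R^n$ has a zero with invertible Jacobian, then on a small ball about it every continuous map that is uniformly close enough has a zero. Second, a continuous map $f$ from a box in $\mathbb R^n$ to $\mathbb R^n$ has a zero if each $f_i$ has opposite signs on the two faces normal to the $i$th axis (Poincar\'e--Miranda).

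We also use the factorization of $\cL$ in linear shear. If $\alpha=1$ and $W''=0$, then $\Omega=m\E\varphi-i\rho W\varphi$ satisfies
\begin{equation}\label{eq:Omega}
\cL\varphi=\E\Omega,\qquad T=\Omega+(2m+i\rho W)\varphi,\qquad S=\Omega'+i\rho W'\varphi-2m\varphi' .
\end{equation}

\section{Three Layers}\label{sec:three}

Take $\alpha=1$, $mW'=1-\varepsilon y$ and $W(0)=\delta>0$. The layer $(-h,0)$ has viscosity $1$ and density $\Lambda$. The layer $(0,Z)$, the core, has viscosity $M$ and density $\rho_2$. Here $Z>1/\varepsilon$ is the positive zero of $W$. The free parameters range over the box
\begin{equation}\label{eq:box}
0.48\le\delta\le0.52,\qquad2\le M\le4,\qquad\tfrac18\log\Lambda\le h\le\log\Lambda .
\end{equation}

\begin{lemma}[Response of a heavy layer in linear shear]\label{lem:airy}
Let $\varepsilon=0$ and let $\Lambda$ be large. Then $\cL\varphi=0$ has a unique solution on $(-h,0)$ with $\varphi(-h)=\varphi'(-h)=0$, $\varphi(0)=1$ and $T(0)=2M$. Put $\kappa=\Omega'(0)/\Omega(0)$ and $l=e^{i\pi/4}\sqrt{\Lambda\delta}$. As $\Lambda\to\infty$, uniformly on \eqref{eq:box},
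\begin{gather}
\kappa=1+o(1),\qquad\Ima\kappa=\frac{(4+o(1))\,e^{-2h}}{\sqrt{2\Lambda h}},\label{eq:kappa}\\
\varphi'(0)=\kappa-\frac1\delta+\frac2l\Big(M-1+\frac\kappa\delta-\frac1{\delta^2}\Big)+O(\Lambda^{-1}).\label{eq:slope}
\end{gather}
\end{lemma}

The proof is in Appendix \ref{app:airy}.

\begin{proposition}[A stack of two layers can be tuned]\label{prop:three}
For $\Lambda$ large, then $\varepsilon>0$ small, then $\rho_2>0$ small, some point of \eqref{eq:box} gives a tuned stack.
\end{proposition}

\begin{proof}
\emph{Core.} Take the solution with $\varphi=\varphi'=\varphi''=0$ at $Z$, normalized by $\varphi(0)=1$. At $\rho_2=0$ it is a multiple of $z\cosh z-\sinh z$, $z=Z-y$. So as $\rho_2\to0$ and then $\varepsilon\to0$,
\begin{equation}\label{eq:core3}
(\varphi',T,S)(0^+)\to(-1,\,2M,\,2M),
\end{equation}
uniformly on the box.

\emph{Equations.} In the lower layer take the solution with $\varphi(-h)=\varphi'(-h)=0$ that matches $\varphi$ and $T$ at $0$. For fixed $\Lambda$ it exists near the limit \eqref{eq:core3} and converges to the solution of Lemma \ref{lem:airy}, by continuous dependence. Since $W(-h)<0$, the stack is tuned, with $s_1=\Ima R$, if the three functions
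\[
f_1=-\Rea[\varphi'],\qquad f_2=-\sqrt{2\Lambda\delta}\,\Ima[\varphi'],\qquad f_3=\Rea R-2\delta f_1
\]
vanish.

\emph{Signs.} In the limit, \eqref{eq:Omega} gives $\Omega(0)=2(M-1)-i\Lambda\delta$ and
\[
R=\delta\big(2M-\kappa\Omega(0)-i\Lambda+2\varphi'(0^-)\big)+2(M-1).
\]
By \eqref{eq:kappa}, $\sqrt\Lambda\,\Ima\kappa\to0$ on the box. Lemma \ref{lem:airy} then yields
\begin{align*}
f_1&=2-\delta^{-1}+o(1),\\
f_2&=2\big(\delta^{-2}-\delta^{-1}-(M-1)\big)+o(1),\\
f_3&=2(M-1)-\Lambda\delta^2\Ima\kappa+o(1).
\end{align*}
The first has opposite signs on the two $\delta$-faces. Since $1.7<\delta^{-2}-\delta^{-1}<2.3$, the second has opposite signs on the two $M$-faces. Finally, $\Lambda\Ima\kappa$ tends to $+\infty$ at $h=\frac18\log\Lambda$ and to $0$ at $h=\log\Lambda$, so the third has opposite signs on the two $h$-faces.

Fix $\Lambda$ so large that these strict inequalities hold. They persist for small $\varepsilon$ and then small $\rho_2$, and Poincar\'e--Miranda gives a common zero.
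\end{proof}

In this construction $s_1=-\Lambda\delta(1-\delta)+o(\Lambda)$ is negative, so gravity is needed to make $\Sigma_1$ positive. The next construction has $s_j>0$.

\section{Four Layers of Equal Density}\label{sec:four}

Again take $\alpha=1$ and $mW'=1-\varepsilon y$. The layers $(-h,0)$, $(0,D)$ and $(D,Z)$ have viscosities $\nu$, $1$ and $1/\varepsilon$, and a common small density $\rho$. Put $w=W(0)$ and $\delta=w+D>0$, and let $Z$ be the zero of $W$ above $D$. The free parameters are $w$ and $D$.

Let $\varphi$ solve $\cL\varphi=0$, \eqref{eq:match} and \eqref{eq:ends}, with the normalization $[S](0)=1$. Define
\[
F_1=\frac{R(0)}{\varphi(0)},\qquad F_2=\frac{\varepsilon R(D)}{2\varphi(D)} .
\]
The stack is tuned with $s_1,s_2>0$ if $F_1,F_2\in i(0,\infty)$. The equations are polynomial in $i\rho$ with real coefficients. So each quantity $f$ has an expansion $f^0+i\rho f^1+O(\rho^2)$ with $f^0,f^1$ real.

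\subsection{Limit problem}

In the limit problem $\varepsilon=0$, the interval is $(-\infty,D)$, and $\varphi$ decays at $-\infty$. The remaining conditions are $\varphi(D)=\varphi'(D)=0$, and \eqref{eq:match} and $[S]=1$ at $0$. Set
\begin{equation}\label{eq:Flim}
F_1=\frac{w-(1-1/\nu)T(0)}{\varphi(0)},\qquad F_2=1+\delta-\delta\kappa,\qquad\kappa=\frac{S(D)}{T(D)} .
\end{equation}
We use this problem only to define the coefficients of order $0$ and $1$ in $i\rho$, for which $\varphi^0,\varphi^1$ are polynomials times exponentials. They are unique, since by \eqref{eq:green} a solution of the homogeneous problem at $\rho=0$ has $\fa(\bar\varphi,\varphi)=0$.

\begin{lemma}[The outer layers converge to the limit problem]\label{lem:limit}
Fix $\nu$ and a compact set of $(w,D)$ on which $\delta>0$ and the limit problem has $\varphi^0(0)\ne0$ and $T^0(D)\ne0$. For $h$ large and then $\varepsilon$ small, $F=(F_1,F_2)$ is defined for all small $\rho$. As $\varepsilon\to0$ and then $h\to\infty$, the coefficients $F^0,F^1$ converge uniformly to those of \eqref{eq:Flim}.
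\end{lemma}

The proof is in Appendix \ref{app:limit}.

\begin{lemma}[The limit problem has a zero with the right signs]\label{lem:zero}
For $\nu<1$ close to $1$ there is a point $(w,D)$, satisfying the hypotheses of Lemma \ref{lem:limit}, at which the limit problem has $F^0=0$ with invertible Jacobian, $F_1^1>0$ and $F_2^1>0$.
\end{lemma}

\begin{proof}
\emph{Order zero.} For $y<0$ the solution is $(A+By)e^y$. Its traces at $0^-$ satisfy $T=2\nu\varphi'$ and $S=-2\nu\varphi$. On $(0,D)$, with $z=D-y$, we seek it as a multiple of
\begin{equation}\label{eq:ansatz}
z\sinh z-\kappa^0(z\cosh z-\sinh z),\qquad\kappa^0=1+\frac1{D+v}.
\end{equation}
For the function \eqref{eq:ansatz},
\begin{equation}\label{eq:comb}
\begin{aligned}
T-2\varphi'&=(\partial_z+1)^2\varphi=2e^z\big(1+(1-\kappa^0)z\big),&S+2\varphi&=(2-\partial_z)(T-2\varphi'),\\
T+2\varphi'&=(\partial_z-1)^2\varphi=2e^{-z}\big(1-(1+\kappa^0)z\big),&S-2\varphi&=-(2+\partial_z)(T+2\varphi').
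\end{aligned}
\end{equation}
Put $\vartheta=e^{-2D}$, $K=v-2D(D+v)$ and $r=(1-\nu)/(1+\nu)$. Up to the common factor $2e^D/(D+v)$, the values at $0^+$ are
\[
T-2\varphi'=v,\quad T+2\varphi'=\vartheta K,\quad S+2\varphi=v+1,\quad S-2\varphi=\vartheta(2D+2v+1-K).
\]
The condition $T=2\nu\varphi'$ becomes $v=-r\vartheta K$, that is,
\[
v=\frac{2r\vartheta D^2}{1+r\vartheta(1-2D)} .
\]
With the same common factor,
\[
[S]=S+2\nu\varphi=\frac{1+\nu}2(1+r+rg),\qquad\Big(1-\frac1\nu\Big)T=\frac{1+\nu}2(1+r)v,
\]
where $g=2v/r+\vartheta(2D+2v+1)-1$ is smooth up to $r=0$.

For small $r$ the normalized solution $\varphi^0$ is thus a positive multiple of \eqref{eq:ansatz}, and $T^0(D)>0$. At $r=0$, \eqref{eq:comb} gives $(\partial_z+1)^2\varphi^0>0$ for $0\le z<D$, with zero Cauchy data at $z=0$. Hence $\varphi^0>0$ on $0\le y<D$ when $r=0$, and $\varphi^0(0)>0$ for small $r$. From \eqref{eq:Flim},
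\begin{equation}\label{eq:F0}
F_1^0=\frac1{\varphi^0(0)}\Big(w-v+\frac{rvg}{1+r+rg}\Big),\qquad F_2^0=\frac{v-w}{D+v}.
\end{equation}

\emph{The zero.} At $r=0$ we have $g=e^{-2D}(1+2D+4D^2)-1$. This function is positive at $D=\frac12$ and negative at $D=1$, and its derivative is $4De^{-2D}(1-2D)$. It has a simple zero $D_*\in(\frac12,1)$, which persists for small $r>0$. Take that zero as $D$, and $w=v$. Since $rv\ne0$ and $v,g$ do not depend on $w$, this is a zero of \eqref{eq:F0} with invertible Jacobian. At it,
\[
F_1^1=(1/\nu-1)\,T^1(0)/\varphi^0(0),\qquad F_2^1=-\delta\kappa^1 .
\]
By continuity it remains to prove $T^1(0)>0$ and $\kappa^1<0$ at $\nu=1$, $w=0$, $D=D_*$.

\emph{Order one.} Now $W=y$. By \eqref{eq:Omega}, $\Omega$ is continuous at $0$ and $[\Omega']=1$, so
\[
\Omega=Ae^y+\sinh y_+,\qquad y_+=\max(y,0),
\]
for a constant $A$. Therefore
\[
\E\varphi^0=A^0e^y+\sinh y_+,\qquad\E\varphi^1=A^1e^y+y\varphi^0 .
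\]
Both right sides are orthogonal to $e^y$ on $(-\infty,D)$, by the conditions at $D$. The first gives $A^0=\frac12(\vartheta(1+2D)-1)$ and $\Omega^0(D)=De^{-D}$. For the second, use $ye^y=\E\big(e^y(y^2-y)/4\big)$ to obtain
\[
-\frac{A^1}{2\vartheta}=\int_{-\infty}^Dye^y\varphi^0\,dy=\frac14\int_{-\infty}^De^y(y^2-y)(A^0e^y+\sinh y_+)\,dy=\frac{D^3}{12}-\frac{D^2}8 .
\]
Thus $A^1=\vartheta D^2(3-2D)/12>0$. Since $\kappa=\Omega'(D)/\Omega(D)=1+e^{-D}/\Omega(D)$, we get $\kappa^1=-(3-2D)/12<0$. Finally,
\[
\varphi^1(0)=\int_0^D\sinh y\;\E\varphi^1\,dy=\int_0^D\sinh y\,(A^1e^y+y\varphi^0)\,dy>0,
\]
so $T^1(0)=A^1+2\varphi^1(0)>0$.
\end{proof}

\subsection{Return to the channel}

\begin{proposition}[Three layers of equal density can be tuned by surface tension]\label{prop:four}
There are $\nu,h,\varepsilon$ and a closed disk of parameters $(w,D)$ with the following property. For every small density $\rho>0$, which may depend continuously on $(w,D)$, some point of the disk gives a tuned stack. The ratios $s_1/\rho$ and $s_2/\rho$ lie in a fixed compact subset of $(0,\infty)$.
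\end{proposition}

\begin{proof}
Fix $\nu$ and a small disk about the point of Lemma \ref{lem:zero}. By Lemma \ref{lem:limit}, we can fix $h$ large, with $W(-h)<0$, and $\varepsilon$ small so that $F^0$ has nonzero degree on the disk and $F^1_1,F^1_2>0$ there. We have $\Rea F=F^0+O(\rho^2)$ and $\Ima F=\rho F^1+O(\rho^2)$. So $\Rea F$ has a zero for small $\rho$. At that zero, \eqref{eq:disp} holds with $s_1=\Ima F_1$ and $s_2=(2/\varepsilon)\Ima F_2$.
\end{proof}

\section{Six Layers with All Interfaces Below the Velocity Maximum}\label{sec:six}

This stack has five layers, one of them thin and very viscous, and the wave is long. We use the depth $z=y_1-y$. The equations $\cL\varphi=0$ and \eqref{eq:adj} keep their form when derivatives and jumps are taken in the direction of increasing $z$, as they are throughout this section.

Let $W(0)=0$ and $mW'=-(z+\alpha)$. The velocity maximum is then at $z=-\alpha$, above the whole stack. Let $6<b<b_0:=3+2\sqrt3$, let $\ell$ be near $112$, and put $m_b=4b^2/(b^2+3)$. The layers are
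\[
\begin{array}{c|ccccc}
z&(0,1)&(1,b)&(b,b+\alpha)&(b+\alpha,14)&(14,\ell)\\\hline
m&1&4&\gamma/(4\alpha^3)&m_b&21m_b
\end{array}
\]
with $\gamma=\gamma(b)>0$ chosen below. Put $\alpha s_j=\sigma_1$ at $z=b+\alpha$, $\alpha s_j=\sigma_2$ at $z=14$, and $s_j=0$ at the other two inner interfaces.

\begin{proposition}[A stack in monotone shear can be tuned]\label{prop:six}
For $\alpha$ small and then all sufficiently small densities, which may depend continuously on $(b,\ell)$, some real $(b,\ell,\sigma_1,\sigma_2)$ gives a tuned stack.
\end{proposition}

\begin{proof}
\emph{Shooting.} Start from $\varphi=\varphi'=\varphi''=0$, $\varphi'''=2$ at $z=0$. Since $W<0$ for $z>0$, the conditions \eqref{eq:adj} continue this solution uniquely across each interface. We need a zero of
\[
\Psi(b,\ell,\sigma_1,\sigma_2)=(\varphi(\ell),\varphi'(\ell))\in\mathbb C^2 .
\]

\emph{Limit.} At zero density the equation in a layer is
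\[
\varphi''=T/m-\alpha^2\varphi,\qquad T'=S+4\alpha^2m\varphi',\qquad S'=-\alpha^2T .
\]
In the thin layer $\int4\alpha^2m\,dz=\gamma$, while the integrals of the other coefficients, and $W'$, tend to zero with $\alpha$. So as the densities and then $\alpha$ tend to zero, $\Psi$ converges locally uniformly to the shooting map of the following problem. The function $\varphi$ is a $C^1$ piecewise cubic, with $T=m\varphi''$ and $S=m\varphi'''$, and
\begin{equation}\label{eq:jumps}
\begin{array}{c|ccc}
z&1&b&14\\\hline
{[T]}&0&\gamma\varphi'&0\\
{[WS-TW']}&0&i\sigma_1\varphi&i\sigma_2\varphi
\end{array}
\end{equation}
On the four remaining layers $mW=-(z^2+k)/2$, with $k=0,3,0,3920$ respectively. It suffices to find a zero of the limit map with invertible Jacobian.

\emph{Explicit solution.} Let $\sigma_1=\sigma_2=0$. We claim that $\varphi'=Q$, where
\[
Q=\begin{cases}
z^2,&0<z<1,\\
(3+6z-z^2)/8,&1<z<b,\\
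\beta z(7-z),&b<z<14,\\
\beta(z-112)(z+35)/49,&14<z<\ell,
\end{cases}
\qquad\beta=\frac18\Big(1-\frac{b-3}{b(7-b)}\Big).
\]
Here $\beta'(b)<0$, $\beta(6)=\frac1{16}$ and $\beta(b_0)=0$. The function $Q$ is continuous, and $T=mQ'$ is continuous at $1$ and $14$. On each layer $Q$ is a combination of $z$ and $z^2-k$, so
\[
WS-TW'=-\tfrac12(z^2+k)Q''+zQ'=Q .
\]
This verifies the second row of \eqref{eq:jumps}. At $b$ we have $Q>0$, $T(b^-)=3-b<-3$ and $T(b^+)=m_b\beta(7-2b)>-\frac32$. Hence $\gamma(b):=[T](b)/Q(b)$ is positive, and with this choice the claim holds.

\emph{The zero.} At $\ell=112$ we have $\varphi'(\ell)=0$ and
\[
\varphi(\ell)=\Phi(b):=\int_0^bQ\,dz+\beta J,\qquad J:=\int_b^{112}\frac Q\beta\,dz<\int_6^{14}z(7-z)\,dz=-\frac{848}3 .
\]
Thus $\Phi(6)<\frac{51}8-\frac{53}3<0$ and $\Phi(b_0)>0$. Also $\Phi'=\beta'J>0$, by the continuity of $Q$ at $b$. So $\Phi$ has a simple zero in $(6,b_0)$. At that zero $\varphi>0$ on $(0,112)$, because $Q$ changes sign only at $z=7$.

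\emph{Jacobian.} The derivatives $\partial_b\Psi=(\Phi',0)$ and $\partial_\ell\Psi=(0,3\beta)$ span $\mathbb R^2$. The derivative $\partial_{\sigma_j}\Psi$ is a nonzero imaginary multiple of $(u_j,u_j')(112)$, where $u_j$ is the real solution started by a jump of $S$ alone. Namely, $u_2=(z-14)^3$, and $u_1=(z-b)^3$ on $(b,14)$, continued by \eqref{eq:jumps}. For any cubic $u$,
\[
3u(112)-98u'(112)=3u(14)+196u'(14)+\tfrac12\,98^2u''(14).
\]
This is zero for $u_2$. It is positive for $u_1$, whose value and first two derivatives at $14^+$ are positive. Hence the two derivatives span $i\mathbb R^2$, and the Jacobian is invertible.
\end{proof}

\section{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:near}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
In each case we apply Lemma \ref{lem:stack}, with a fixed viscosity for the top fluid, and then Lemma \ref{lem:inv}. By \eqref{eq:ends} the coefficient of $\eta_{N-1}$ in \eqref{eq:I} is nonzero, and we divide by it.

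(i) Use Proposition \ref{prop:three}. Since $[\rho]<0$, the condition $s_1+[\rho]G>0$ holds for $G$ negative and large.

(ii) Use Proposition \ref{prop:four} with $G=0$. Give the top fluid density $\rho$, and its interface surface tension $\rho$. The quantities $H$ and $U^e$ are continuous and positive on the disk. So \eqref{eq:units} defines, for each prescribed small $\Rey$, a small density that depends continuously on $(w,D)$. The rescaled surface tensions $s_j/(\rho(U^e)^2H)$ and $1/((U^e)^2H)$ stay in a compact subset of $(0,\infty)$. So do the thicknesses, the viscosities and the period $2\pi/H$.

(iii) Use Proposition \ref{prop:six} with densities $\rho_j=j\rho_1$, numbered from the lower wall, and with $\rho_1$ determined from $\Rey$ by \eqref{eq:units}. Since $[\rho]>0$ at every interface, $s_j+[\rho]G>0$ for $G$ large. The velocity maximum lies inside the top fluid.
\end{proof}

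\begin{proof}[Proof of Corollary \ref{cor:near}]
The profile $U$ is unchanged. Keep $\varphi$, $c$ and the coefficients of the $\eta_j$ in $I$, and use the new densities in $\fb$. We still have $[T]=0$, while $\cL\varphi$, $T$, $[S]$ and $s_j$ change by $O(\theta)$. The computation in Lemma \ref{lem:inv} now gives $|(d/dt+i\alpha c)I|\le C_0\theta\|X\|$. If $\int_0^\infty\|X\|\,dt$ is finite, then $I\to0$ along a sequence of times. Hence $1=|I(X(0))|\le C_0\theta\int_0^\infty\|X\|\,dt$.
\end{proof}

\section{Conclusions}

Unique continuation can stop at a fluid interface, and it does so only for a wave that moves with the interface. The layers underneath can be chosen to carry such a wave, even at small Reynolds number and even when the velocity increases through all of them. A one-wall stabilization theorem for linearized flows with any number of layers therefore needs a hypothesis beyond positive surface tension and interfaces below the velocity maximum. Actuating the second wall removes the obstruction to the Fattorini--Hautus test at nonzero wavenumbers. We have not designed the corresponding feedback.

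Three questions are not decided here. The first is whether two layers can hide a mode when the interface is above the velocity maximum. The second is whether the number six in Theorem \ref{thm:main}(iii) can be lowered. The third is whether the nonlinear terms can be used to move the quantity that the linearization conserves.

\appendix
\section{Proofs of Supporting Results}

\subsection{At most three layers at small Reynolds number}\label{app:stokes}

\begin{proof}[Proof of Theorem \ref{thm:two}(iii)]
By the proof of (i), a hidden mode has $c=U(d_j)$ with $j=1$ or $2$. In the layer below $d_j$ it is a nonzero multiple of the solution $\varphi$ with a triple zero at $d_j$. If $j=1$, then $\varphi(0)=0$. If $j=2$, the vector $(\varphi,\varphi',\mu(\varphi''+\alpha^2\varphi))$ at $d_1$ is a combination of the corresponding vectors of two independent solutions in layer $1$ with a double zero at the wall. Each case is the vanishing of a function that is independent of $G$ and $\Sigma_j$, and continuous in the other parameters up to $\Rey=0$. By compactness it suffices to show that it does not vanish at $\Rey=0$.

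Scale to $\alpha=1$. Then $\varphi=z\cosh z-\sinh z$ with $z=d_j-y$. For $z>0$ it has $\varphi>0$, $\varphi'<0$ and $\varphi''+\varphi>0$. This excludes $j=1$.

The solutions $u$ with a double zero at $0$ are spanned by $y\sinh y$ and $y\cosh y-\sinh y$. Both satisfy
\[
(\sinh^2y-y^2)(u''+u)=2(\sinh y\cosh y-y)u'-2y^2u .
\]
Their Wronskian $\sinh^2y-y^2$ is positive, so their vectors at $d_1$ are independent. By the identity, $u>0$ and $u'<0$ at $d_1$ force $u''+u<0$ there. This excludes $j=2$.
\end{proof}

\subsection{Heavy layer}\label{app:airy}

\begin{proof}[Proof of Lemma \ref{lem:airy}]
\emph{Airy functions.} Let $\chi_\pm$ be the multiples of $\mathrm{Ai}\big(\omega_\pm\Lambda^{1/3}(y+\delta-i/\Lambda)\big)$, with $\omega_+=e^{5\pi i/6}$ and $\omega_-=e^{\pi i/6}$, for which $\chi_+(0)=\chi_-(-h)=1$. They solve $\E\chi=i\Lambda W\chi$, so $(|\chi|^2)''=2|\chi'|^2+2|\chi|^2>0$. Since $\chi_\pm\to0$ at $\mp\infty$, $|\chi_+|$ increases and $|\chi_-|$ decreases. In particular the two are independent.

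For $|\arg\zeta|\le11\pi/12$ and $|\zeta|\to\infty$ one has \cite[Chapter 11]{Ol74}
\[
\mathrm{Ai}(\zeta)=\frac{e^{-2\zeta^{3/2}/3}}{2\sqrt\pi\,\zeta^{1/4}}\Big(1-\frac5{48\zeta^{3/2}}+O(|\zeta|^{-3})\Big).
\]
Put $l_0=e^{-i\pi/4}\sqrt{\Lambda(h-\delta)}$. For $|y|,|t|\le\Lambda^{-1/3}$, Taylor expansion gives
\begin{align}
\chi_+(y)&=e^{ly}\Big(1+\frac{ly^2-y}{4\delta}+O\big(\Lambda^{-1}(1+|ly|)^4\big)\Big),\label{eq:chip}\\
\chi_-(t-h)&=e^{-l_0t}\Big(1+O\big(|l_0|^{-1}(1+|l_0t|)^2\big)\Big).\label{eq:chim}
\end{align}
By monotonicity each function is $O(e^{-\Lambda^{1/6}/4})$ on the rest of $[-h,0]$. Call a quantity negligible if it is smaller than every power of $1/\Lambda$. By the differential equation, $\chi_+'(-h)$ and $\chi_-'(0)$ are negligible as well. Factors $e^h\le\Lambda$ do not affect this property.

\emph{Wall conditions.} We have $\Omega=\Omega(0)Y$, with $Y=\cosh y+\kappa\sinh y$ and $\Omega(0)=2(M-1)-i\Lambda\delta$. The unknowns are $\kappa$ and $p=\varphi'(0)$. By Green's formula for $\E-i\Lambda W$, the conditions at $-h$ are equivalent to
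\begin{equation}\label{eq:solv}
\Omega(0)\int_{-h}^0Y\chi_\pm\,dy=p\chi_\pm(0)-\chi_\pm'(0).
\end{equation}
Also $i\Lambda\int_{-h}^0WY\chi_+\,dy=(\chi_+'Y-\chi_+Y')|_{-h}^0$. So the equation with the plus sign reads
\begin{equation}\label{eq:p}
p=\kappa+\int_{-h}^0\big(2(M-1)+i\Lambda y\big)Y\chi_+\,dy+(\chi_+'Y-\chi_+Y')(-h).
\end{equation}
Insert this in the equation with the minus sign. Up to an affine function of $\kappa$ with negligible coefficients, the result is
\[
(1+\kappa)e^{-h}J_++(1-\kappa)e^hJ_-=0,\qquad J_\pm=\int_0^he^{\pm t}\chi_-(t-h)\,dt .
\]

\emph{Expansions.} By \eqref{eq:chim}, $J_\pm=J_0\pm l_0^{-2}+O(|l_0|^{-3})$, where $J_0=\int_{-h}^0\chi_-\,dy=l_0^{-1}+O(|l_0|^{-2})$. Hence there is exactly one solution, and
\[
\frac{\kappa-1}{\kappa+1}=e^{-2h}\Big(1+\frac2{l_0}+O(\Lambda^{-1})\Big).
\]
Since $\Ima(1/l_0)=(2\Lambda(h-\delta))^{-1/2}$, this gives \eqref{eq:kappa}. By \eqref{eq:chip},
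\[
\int_{-h}^0Y\chi_+\,dy=\frac1l+O(\Lambda^{-1}),\qquad\int_{-h}^0yY\chi_+\,dy=-\frac1{l^2}+\frac{2\kappa-2/\delta}{l^3}+O(\Lambda^{-2}).
\]
With $i\Lambda=l^2/\delta$, \eqref{eq:p} becomes \eqref{eq:slope}.
\end{proof}

\subsection{Outer layers of the equal-density stack}\label{app:limit}

\begin{proof}[Proof of Lemma \ref{lem:limit}]
\emph{Core.} On $(D,Z)$ we have $W'=\varepsilon(1-\varepsilon y)$. Hence $\varepsilon Z\to1+\sqrt{1+2\delta}$, $W=O(1)$ and $W'=O(\varepsilon)$. With $z=Z-y$, the solution with a triple zero at $Z$ is a multiple of $u=u^0+i\rho u^1+O(\rho^2)$, where
\[
u^0=z\cosh z-\sinh z,\qquad u^1(z)=\frac12\int_0^zu^0(z-\zeta)f(\zeta)\,d\zeta,
\]
and $f=\varepsilon(W\E u^0+2W'\partial_yu^0)=O(\varepsilon e^z)$. For $j\le3$ we have $\partial_z^ju^0-u^0=O(e^z)$. At $y=D$ it follows that
\[
u^0\asymp e^z/\varepsilon,\qquad u^1=O(e^z/\varepsilon),\qquad\partial_z^ju^1-u^1=O(e^z).
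\]
So the coefficients of order $0$ and $1$ of $\partial_z^ju/u-1$ are $O(\varepsilon)$. In the sense of these two coefficients, the core imposes at $D^+$
\begin{equation}\label{eq:core4}
\varphi=\tfrac\varepsilon2(1+O(\varepsilon))\,T,\qquad\varphi'=O(\varepsilon)\,T,\qquad S=(1+O(\varepsilon))\,T .
\end{equation}

\emph{Lowest layer.} Since $\fa$ is positive, for small $\rho$ the values $(\varphi,\varphi')(0)$ determine a solution on $(-h,0)$ with a double zero at $-h$, and so determine $(T,S)(0^-)$. Let $\psi$ be any such solution at $\rho=0$. With $(\varphi,\varphi')(0)$ held fixed, $\varphi^1$ has a double zero at both ends, so $\fa(\psi,\varphi^1)=0$. By \eqref{eq:green} on this layer, the two coefficients of $(T\psi'-S\psi)(0^-)$ are $\fa(\psi,\varphi^0)$ and $\fg(\psi,\varphi^0)/\rho$.

The functions $\psi$ and $\varphi^0$ are combinations of $e^{\pm y}$ and $ye^{\pm y}$. Together with their derivatives, they differ by $O(h^2e^{-h})$ from the decaying solutions with the same data at $0$. Both integrals therefore converge to their values on the half-line as $\varepsilon\to0$ and then $h\to\infty$.

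\emph{Middle layer.} Four linear conditions remain for the solution on $(0,D)$: the first two in \eqref{eq:core4}, and $[T]=0$, $[S]=1$ at $0$. Their coefficients of order $0$ and $1$ converge to those of the limit problem, which is uniquely solvable. The solution therefore exists for small $\rho$, and its two coefficients converge. Since $T(D)\ne0$, it is nonzero in the core.

This gives the convergence of $F_1$. At $D$ we have $W\to\delta$ and $[W']\to-1$. So \eqref{eq:core4} gives $R(D)/T(D)\to\delta(1-\kappa)+1$, and the convergence of $F_2$ follows.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BT14} M. Badra and T. Takahashi, \emph{On the Fattorini criterion for approximate controllability and stabilizability of parabolic systems}, ESAIM Control Optim. Calc. Var., 20 (2014), pp. 924--956.

\bibitem{Co23} S. Court, \emph{Approximate controllability of a 2D linear system related to the motion of two fluids with surface tension}, arXiv:2306.16908, 2023.

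\bibitem{FL96} C. Fabre and G. Lebeau, \emph{Prolongement unique des solutions de l'\'equation de Stokes}, Comm. Partial Differential Equations, 21 (1996), pp. 573--596.

\bibitem{GGKRS26} G. P. Galdi, F. Gazzola, M. V. Korobkov, X. Ren, and G. Sperone, \emph{On the uniqueness and structural stability of Couette--Poiseuille flow in a channel for arbitrary values of the flux}, arXiv:2602.16460, 2026.

\bibitem{Ho85} A. P. Hooper, \emph{Long-wave instability at the interface between two viscous fluids: Thin layer effects}, Phys. Fluids, 28 (1985), pp. 1613--1618.

\bibitem{HB83} A. P. Hooper and W. G. C. Boyd, \emph{Shear-flow instability at the interface between two viscous fluids}, J. Fluid Mech., 128 (1983), pp. 507--528.

\bibitem{HB87} A. P. Hooper and W. G. C. Boyd, \emph{Shear-flow instability due to a wall and a viscosity discontinuity at the interface}, J. Fluid Mech., 179 (1987), pp. 201--225.

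\bibitem{Jo68} D. D. Joseph, \emph{Eigenvalue bounds for the Orr--Sommerfeld equation}, J. Fluid Mech., 33 (1968), pp. 617--621.

\bibitem{Kr26a} M. Krstic, \emph{Fredholm backstepping with Heymann pre-feedback for linearized Navier--Stokes 2D channel}, arXiv:2609.19331, 2026.

\bibitem{Kr26b} M. Krstic, \emph{Stabilization of Yih's viscosity jump interface in a channel}, arXiv:2609.22384, 2026.

\bibitem{KL26} M. Krstic and E. Lavretsky, \emph{Rayleigh--B\'enard stabilization by Fredholm backstepping}, arXiv:2610.15943, 2026.

\bibitem{KM26} M. Krstic and I. Munteanu, \emph{Fredholm backstepping for the linearized Cahn--Hilliard--Navier--Stokes channel}, arXiv:2612.07808, 2026.

\bibitem{Li69} C.-H. Li, \emph{Instability of three-layer viscous stratified fluids}, Phys. Fluids, 12 (1969), pp. 2473--2481.

\bibitem{LZ96} J.-L. Lions and E. Zuazua, \emph{Approximate controllability of a hydro-elastic coupled system}, ESAIM Control Optim. Calc. Var., 1 (1996), pp. 1--15.

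\bibitem{Ol74} F. W. J. Olver, \emph{Asymptotics and Special Functions}, Academic Press, New York, 1974.

\bibitem{Yih67} C.-S. Yih, \emph{Instability due to viscosity stratification}, J. Fluid Mech., 27 (1967), pp. 337--352.

\end{thebibliography}

\end{document}
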